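# A SHORT CONVERGENCE PROOF FOR GENERALIZED AUGMENTED LAGRANGIAN METHODS WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Huang and Yang for generalized augmented Lagrangian methods, applied to equality constrained programs with twice continuously differentiable data. Suppose that the multiplier estimates are bounded, the penalty parameters tend to infinity, and the augmented Lagrangian values at the iterates are bounded above. Then limit points are feasible. If the iterates satisfy the first-order and second-order necessary conditions of their subproblems, then a limit point with linearly independent constraint gradients satisfies those of the original program. The proof takes the constraints as local coordinates. This single step gives both the optimality conditions for the possibly non-Lipschitz subproblems and their passage to the limit.

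**Key words:** *equality constraints, generalized augmented Lagrangian, second-order necessary condition, inverse function theorem*

**Mathematics Subject Classification:** *90C30, 65K05*

## 1 Introduction

Augmented Lagrangians differ in the term that penalizes infeasibility. It is quadratic in the method of Hestenes [9] and Powell [14], convex in the theory of Rockafellar and Wets [15], and possibly nonconvex in that of Huang and Yang [10]. The last class includes "lower order" terms, such as a power $\alpha<1$ of a norm of the constraint violation. These terms have good exact penalty properties, but in general they are not locally Lipschitz.

For equality constraints, Huang and Yang [11] derived first-order and second-order necessary conditions for two families of such augmented Lagrangians. Their main result, Theorem 3.1 of [11], shows that these conditions pass to the limit under linear independence and suitable assumptions on the parameters and function values. To obtain the conditions, they smooth each family, estimate the smoothing error, apply the Borwein–Preiss variational principle [4] and differentiate the smoothed function twice. Each passage to the limit then requires a proof that the multipliers are bounded, together with a result from [5] on approximating tangent directions.

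The corresponding analysis for smooth penalties goes back at least to Auslender [2], and it has been carried out under weaker constraint qualifications by Andreani, Haeser, Ramos and Silva [1]. Under linear independence, the shortest earlier limit argument that we know uses explicit formulas for the least-squares multiplier and the tangent projector; see Bertsekas [3, Section 3.1]. Goyens, Eftekhari and Boumal [8] use these formulas to define criticality of an infeasible point on its own level set of the constraints. Their viewpoint is the closest to ours.

In this paper, we take the constraint values $u$ as part of a local coordinate system $(u,z)$. The augmented Lagrangian becomes $F(u,z)+\psi(u)$, where $F$ is twice continuously differentiable and $\psi$ contains all the nonsmoothness. The conditions of [11] become

$$F_z=0,\qquad F_{zz}\succeq 0.$$

They hold at a local minimizer because $\psi$ does not depend on $z$. They hold in the limit because $F_z$ and $F_{zz}$ are continuous. This yields Propositions 3.1 and 3.2 and Theorem 3.1 of [11], and one more application of the chain rule yields Theorem 4.1 there. We use only the inverse function theorem, the chain rule and the necessary conditions for a smooth unconstrained minimum. No result of [11] and no multiplier rule is assumed.

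The ingredients are classical. Constraints serve as coordinates in Jongen, Jonker and Twilt [12], in Mascarenhas [13] and, in effect, in the elimination proof of the multiplier rule [3, Section 3.1]. The idea that a minimizer of a Lagrangian is optimal for its own constraint values is due to Everett [6]; see also Gould [7]. Our contribution is to apply one such coordinate system to all nearby points, feasible or not, and so reduce the convergence analysis of [11] to one lemma.

## 2 Generalized Augmented Lagrangian

Let $f:R^n\to R$ and $G=(g_1,\ldots,g_m):R^n\to R^m$ be twice continuously differentiable. We study

$$\text{(CP)}\qquad \min\ f(x)\quad\text{s.t.}\quad G(x)=0.$$

Write $G'(x)$ for the Jacobian. A point $x$ is *regular* if $G'(x)$ has rank $m$, that is, if the gradients $\nabla g_j(x)$ are linearly independent.

Given $y\in R^m$, $r>0$ and a function $\sigma:R^m\to R$, put

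$$L(x)=f(x)+y^TG(x)+r\sigma(G(x)).$$

The functions $L^\alpha$ and $\bar L^\alpha$ of [11], where $\alpha>0$, correspond respectively to

$$\sigma(u)=\|u\|_1^\alpha\qquad\text{and}\qquad\sigma(u)=\|u\|_\infty^\alpha. \tag{1}$$

**Definition 2.1.** A point $x\in R^n$, feasible or not, is *level stationary* with multiplier $\nu\in R^m$ if

$$\nabla f(x)+\sum_{j=1}^m\nu_j\nabla g_j(x)=0 \tag{2}$$

and

$$d^T\Big(\nabla^2f(x)+\sum_{j=1}^m\nu_j\nabla^2g_j(x)\Big)d\ge0\quad\text{whenever } G'(x)d=0. \tag{3}$$

These are exactly the subproblem optimality conditions in [11, Propositions 3.1 and 3.2]. At a feasible regular point, they are the *first-order and second-order necessary conditions of (CP)*, as in [11, Definition 3.1].

## 3 Convergence Analysis

We first rewrite (2) and (3) in suitable coordinates, and then apply the result to local minimizers and to limit points.

### 3.1 Optimality Conditions for the Subproblems

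Let $\bar x$ be regular. Choose an $(n-m)\times n$ matrix $A$ whose rows complete those of $G'(\bar x)$ to a basis of $R^n$, and set

$$\Phi(x)=(G(x),Ax).$$

Then $\Phi'(\bar x)$ is invertible. By the inverse function theorem, $\Phi$ maps an open neighbourhood $U$ of $\bar x$ bijectively onto an open set, with a $C^2$ inverse. In particular, $\Phi'(x)$ is invertible and $x$ is regular for every $x\in U$. Define the $C^2$ function

$$F(u,z)=f(\Phi^{-1}(u,z)),\qquad (u,z)\in\Phi(U)\subset R^m\times R^{n-m}.$$

We write $F_u,F_z$ for its partial gradients and $F_{zz}$ for its Hessian in $z$. If $m=n$, there is no variable $z$ and the conditions on $F_z$ and $F_{zz}$ below are void.

**Lemma 3.1.** A point $x\in U$ is level stationary with multiplier $\nu$ if and only if, at $\Phi(x)$,

$$F_z=0,\qquad F_{zz}\succeq0,\qquad \nu=-F_u. \tag{4}$$

*Proof.* Put $\ell=f+\nu^TG$ and $H(u,z)=F(u,z)+\nu^Tu$, so that $\ell=H\circ\Phi$ on $U$. Since $\Phi'(x)$ is invertible, (2) holds if and only if $\nabla H=(F_u+\nu,F_z)$ vanishes at $\Phi(x)$. In that case the second derivatives of $\Phi$ drop out of the chain rule, and $\nabla^2H=\nabla^2F$ gives

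$$d^T\nabla^2\ell(x)d=(\Phi'(x)d)^T\,\nabla^2F(\Phi(x))\,(\Phi'(x)d).$$

As $d$ runs over the kernel of $G'(x)$, the vector $\Phi'(x)d=(G'(x)d,Ad)$ runs over $\{0\}\times R^{n-m}$. Thus (3) says that $F_{zz}\succeq0$. $\square$

**Proposition 3.1.** Let $\psi:R^m\to R$ be any function. Every regular local minimizer $\bar x$ of $f+\psi\circ G$ is level stationary.

*Proof.* The point $(\bar u,\bar z)=\Phi(\bar x)$ locally minimizes $F(u,z)+\psi(u)$. Hence $\bar z$ locally minimizes the $C^2$ function $F(\bar u,\cdot)$, so $F_z=0$ and $F_{zz}\succeq0$ at $(\bar u,\bar z)$. Apply Lemma 3.1 with $\nu=-F_u(\bar u,\bar z)$. $\square$

Taking $\psi(u)=y^Tu+r\sigma(u)$, with either choice in (1), gives Propositions 3.1 and 3.2 of [11].

### 3.2 Convergence Results

**Theorem 3.1.** Let $\alpha>0$, let $\{y_k\}\subset R^m$ be bounded, and let $0<r_k\to+\infty$. Let $\sigma_k:R^m\to R$ satisfy $\sigma_k(u)\ge\|u\|_\infty^\alpha$ for all $u$, and put

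$$L_k(x)=f(x)+y_k^TG(x)+r_k\sigma_k(G(x)).$$

Suppose that $L_k(x_k)\le M$ for some $M\in R$ and all $k$, and let $x^*$ be a limit point of $\{x_k\}$.

(i) The point $x^*$ is feasible for (CP).

(ii) Suppose also that $x^*$ is regular and that each $x_k$ is level stationary or is a local minimizer of $L_k$. Then $x^*$ satisfies the first-order and second-order necessary conditions of (CP).

*Proof.* Pass to a subsequence with $x_k\to x^*$.

(i) We have

$$r_k\|G(x_k)\|_\infty^\alpha\le M-f(x_k)-y_k^TG(x_k).$$

The right side is bounded and $r_k\to+\infty$, so $G(x^*)=0$.

(ii) Construct $U$, $\Phi$ and $F$ at $x^*$. For large $k$, the point $x_k$ lies in $U$ and so is regular. It is level stationary, by assumption or by Proposition 3.1. Lemma 3.1 gives

$$F_z(\Phi(x_k))=0,\qquad F_{zz}(\Phi(x_k))\succeq0.$$

By continuity the same holds at $\Phi(x^*)$. By Lemma 3.1 again, $x^*$ is level stationary with multiplier $-F_u(\Phi(x^*))$. $\square$

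**Remark 3.1.** Both functions in (1) are bounded below by $\|u\|_\infty^\alpha$. Theorem 3.1 therefore contains Theorem 3.1 of [11], for both families and every $\alpha>0$. The lower bound on $f(x_k)$ assumed there is not needed. Formula (4) also shows that, in part (ii), the multipliers converge along every subsequence with $x_k\to x^*$.

**Remark 3.2.** The projector argument mentioned in Section 1 also handles the limit in (ii) in a few lines, and we claim no large saving over it for that step alone. However, it needs a formula for the multipliers and a second one for the approximating tangent directions. To obtain Proposition 3.1, it must then be supplemented by a proof of the second-order multiplier rule, through implicit functions or an auxiliary sequence of penalty problems. Lemma 3.1 replaces all three steps.

## 4 Convergence of the Smoothed Methods

For $k\ge1$ and $\epsilon_k>0$, the approximate methods of [11, Section 4] use $L_k$ with

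$$\sigma_k(u)=\Big[\sum_{j=1}^m\sqrt{u_j^2+\epsilon_k^2}\Big]^\alpha\qquad\text{or}\qquad\sigma_k(u)=\Big[\sum_{j=1}^m(u_j^2+\epsilon_k^2)^k\Big]^{\alpha/(2k)}. \tag{5}$$

Both functions are $C^2$, and both are bounded below by $\|u\|_\infty^\alpha$. The conditions imposed on the iterates in [11, Propositions 4.1 and 4.2] are

$$\nabla L_k(x_k)=0,\qquad\nabla^2L_k(x_k)\succeq0. \tag{6}$$

We do not need to expand these derivatives for the particular functions (5).

**Proposition 4.1.** Let $\psi:R^m\to R$ be $C^2$ and let $L=f+\psi\circ G$. If $\nabla L(x)=0$ and $\nabla^2L(x)\succeq0$, then $x$ is level stationary.

*Proof.* Fix $\nu=\nabla\psi(G(x))$ and put $\ell=f+\nu^TG$. The chain rule gives

$$\nabla L(x)=\nabla\ell(x),\qquad\nabla^2L(x)=\nabla^2\ell(x)+G'(x)^T\nabla^2\psi(G(x))G'(x).$$

The last term vanishes on the kernel of $G'(x)$, so (2) and (3) hold. $\square$

**Theorem 4.1.** Under the standing assumptions of Theorem 3.1, suppose that each $\sigma_k$ is $C^2$ and that (6) holds for all $k$. Then every limit point of $\{x_k\}$ is feasible, and every regular limit point satisfies the first-order and second-order necessary conditions of (CP).

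*Proof.* Each $x_k$ is level stationary by Proposition 4.1 with $\psi(u)=y_k^Tu+r_k\sigma_k(u)$. Apply Theorem 3.1. $\square$

With the choices (5), this gives Theorem 4.1 of [11].
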